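# Lower bounds for neural network approximations of smooth stable manifolds of the Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable manifold approach to deep learning of optimal feedback assumes that the stable manifold of the Hamilton-Jacobi-Bellman (HJB) equation is a smooth graph. We show that, in the worst case, this assumption does not make the approximation tractable. We consider control-affine problems of dimension at most $n$ whose entire stable manifold is a smooth graph and whose optimal trajectories decay exponentially after a time $T$. On a convex domain, the derivatives of the data and of the value function, up to a fixed order, are bounded independently of $n$ and $T$. We prove that approximating these graphs with accuracy $1/4$ requires size $\exp(c\min\{n,T,(nT)^{1/3}\})$ for large $n,T$. Here size counts the bits of the weights and the model evaluations made after training, and the training itself is unrestricted. The exponent is sharp up to a constant factor when $n\ge T^2$. We also prove that no polynomial-time algorithm exists for explicitly given models, provided that indistinguishability obfuscation and one-way permutations exist.

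## 1. Introduction

The cost of solving an HJB equation on a grid grows exponentially with the dimension. For infinite-horizon problems, one can instead compute the stable manifold of the characteristic Hamiltonian system [16, 17]. Where this manifold is the graph of the gradient $p$ of the value function, a two-point boundary value problem (BVP) gives the optimal feedback at a chosen state.

Causality-free methods solve such problems at sample points and fit a function to the results [14, 15]. Chen [5] fits a deep neural network (NN) to $p$. Assuming that the stable manifold is a graph over the domain, he proves that an accurate enough NN gives a stabilizing and nearly optimal control [5, Theorem 3.2], and he proposes the method for high-dimensional systems. The graph assumption removes the visible obstacles, namely shocks and competing extremals. It is therefore natural to ask whether his theorem can be supplemented by a polynomial bound on the cost of reaching the required accuracy.

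Efficient algorithms and small networks are known under structural assumptions, such as state-independent Hamiltonians [7] or compositional data with a convex cost [13]. Exponential lower bounds are known for general dynamic programs [6], for discounted Bellman equations at one state [20], and for planning with linearly realizable value functions [19]. In static optimization they are known for continuous local search [12] and for finding a unique nondegenerate stationary point in a ball [18]. None of these lower bounds concerns control problems whose stable manifold is a global graph.

The aim of this paper is to answer the question in the negative. We work with problems whose stable manifold is a global smooth graph, with derivative bounds on a convex domain that do not depend on the dimension $n$ or the transient time $T$.

First, we prove the lower bound $\exp(c\min\{n,T,(nT)^{1/3}\})$ at constant accuracy (Theorem 3.1). The weights, counted in bits, may be chosen with complete knowledge of the problem. The network may also call the model, for instance to refine its output with a BVP solver. Thus the bound limits representation as well as learning. It equals $e^{cn}$ for $T\ge n^2$. It equals $e^{cT}$ for $n\ge T^2$, where continuation needs only $e^{CT}$ evaluations.

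Second, we treat models given by short programs (Theorem 3.2). If indistinguishability obfuscation and one-way permutations exist, then no polynomial-time algorithm approximates $p$, even at one point. Moreover, the mere existence of polynomial-size networks for these models would give polynomial-size circuits for simple stochastic games.

Both results come from making the Bellman recursion compute the iterates $\sigma^{2^j}$ of a discrete map $\sigma$. The underlying problem of following a verifiable line is due to [1, 3], and its use for lower bounds in continuous optimization is due to [12]. Recursion through midpoints goes back to [2], and related recursions with unique solutions appear in [8, 11]. Hiding a direction behind a flat cutoff is standard in oracle complexity [4]. The new ingredients are a *strongly convex* Bellman step that uses the next value function twice, and its realization by a flow whose value function is smooth at every state.

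The paper is organized as follows. Section 2 defines the class of problems and Section 3 states the results. Section 4 gives the construction, and Sections 5 and 6 apply it. The appendices contain the uniform estimates and the upper bounds.

## 2. The stable manifolds of the HJB equations

Consider the system and cost
$$\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty\Big(q(x)+\tfrac12|u|^2\Big)dt,\qquad x(0)=x_0.$$
Put $R=gg^T$ and $H(x,p)=p^Tf-\frac12p^TRp+q$. The HJB equation is $H(x,\nabla V)=0$, and its characteristic system is
$$\dot x=\nabla_pH,\qquad \dot p=-\nabla_xH.\tag{2.1}$$
As in [5], we assume:

- $(C_1)$ The functions $f,g$ and $q\ge0$ are smooth, $f=Ax+O(|x|^2)$, and $q=\frac12x^TQx+O(|x|^3)$.
- $(C_2)$ The linearization of (2.1) at the origin is hyperbolic, and its stable subspace is the graph of a matrix $P$.

Write $B=A-R(0)P$. Vectors carry the Euclidean norm and derivatives carry the multilinear operator norm. We set
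$$[\phi]_\nu=\max_{1\le i\le\nu}\sup\|D^i\phi\|.$$
In these norms, the constants in the chain and product rules do not depend on the dimension.

Fix an integer $\nu\ge3$, and let $T,L\ge1$. A problem comes with convex sets $0\in\Psi\subset\Omega$, where $\Psi$ is compact and $\Omega$ is bounded and open. Let $\mathcal P(n,T,L)$ be the class of problems of state dimension at most $n$ that satisfy $(C_1)$, $(C_2)$ and the following conditions.

- $(C_3)$ The value function $V$ is a smooth solution of the HJB equation on the whole space. The set of all points whose orbit under (2.1) tends to the origin is the graph of $p=\nabla V$.
- $(C_4)$ On $\Omega$, the functions $f,g,q$ and the derivatives of $f,g,q,V$ of orders $1,\dots,\nu$ have norm at most $L$.
- $(C_5)$ We have $\|e^{Bt}\|\le Le^{-t/L}$. Every optimal trajectory from $\Psi$ stays at distance at least $1$ from the complement of $\Omega$ and satisfies $|x(t)|\le Le^{-(t-T)/L}$ for $t\ge T$.

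Let $\Psi'$ be the set of points whose closed unit neighborhood lies in $\Psi$.

**Remark 2.1.** Condition $(C_3)$ strengthens the assumption of [5, Remark 2.1]. For every $x_0$, the BVP for (2.1) with $x(0)=x_0$ and $(x,p)(\infty)=0$ has exactly one solution, and this solution is optimal. The number $T$ plays the role of the admissible time in [5, Corollary 3.1].

## 3. Complexity of approximating the stable manifold

An *evaluation* at a point returns $f,g,q$ and all their derivatives at that point. A *scheme of size $E$* is a fixed, possibly randomized, procedure with the following resources.

1. It receives $\Psi$, $\Omega$, a state $x_0$, and a string of $E$ bits, called the *weights*.
2. It makes at most $E$ adaptive rounds of at most $E$ evaluations each. All other computation is free.

The scheme has *accuracy $\delta$* on a class if every problem in the class admits weights with the following property: for each $x_0\in\Psi'$, the output is within $\delta$ of $p(x_0)$ with probability at least $2/3$. It is *$\varepsilon$-optimal* if, in the same sense, it outputs a control with $J(x_0,u)\le V(x_0)+\varepsilon$.

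This covers a trained NN, an NN that has $f,g,q$ among its gates, and an NN followed by a BVP solver, as in the experiments of [5].

**Theorem 3.1.** *There are $L_0,c>0$, depending only on $\nu$, with the following property. Let $L\ge L_0$ and $\min\{n,T\}\ge1/c$. Every scheme that has accuracy $1/4$ on $\mathcal P(n,T,L)$, or is $1/64$-optimal on this class, has size*
$$E\ge\exp\big(c\min\{n,T,(nT)^{1/3}\}\big).$$

For comparison we record what two classical methods give, namely Newton continuation and a grid. The proof is in Appendix B.

**Proposition 3.1.** *For $0<\delta\le1/4$, there is a deterministic scheme without weights that has accuracy $\delta$ on $\mathcal P(n,T,L)$ and makes at most $\min\{e^{CT}\delta^{-3},(CT/\delta)^{4n}\}$ evaluations. Here $C$ depends only on $L$.*

**Corollary 3.1.** *Fix $L\ge L_0$, let $n,T$ be large, and let $E^*$ be the least size of a scheme with accuracy $1/4$ on $\mathcal P(n,T,L)$. If $n\ge T^2$, then $cT\le\log E^*\le CT$. If $T\ge n^2$, then $cn\le\log E^*\le Cn\log T$.*

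We next turn to models that are completely known. A family of problems indexed by finite descriptions is *explicit* if a polynomial-time algorithm computes $f,g,q$ and their derivatives up to order $\nu$ with error $2^{-l}$. Its inputs are the description, a rational point, and $l$ in unary. In part (b) below, a network is a feedforward NN with rational weights and ReLU, $\tanh$ or $\sin$ activations, and its size is its description length.

**Theorem 3.2.** *There is an explicit family of problems, each in $\mathcal P(n,T,L_0)$ with $n$ and $T$ polynomial in the length of its description, such that:*

*(a) Suppose that indistinguishability obfuscation for circuits and one-way permutations exist. Then no probabilistic polynomial-time algorithm, given a description and a rational $x_0\in\Psi$, finds $p(x_0)$ within $1/4$ with probability at least $2/3$.*

*(b) Suppose that every member of the family has a network $p^{NN}$, of size polynomial in the length of its description, with $|p^{NN}-p|\le1/4$ on $\Psi$. Then simple stochastic games can be solved by Boolean circuits of polynomial size.*

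## 4. Construction

In this section and Appendix A, constants depend only on $\nu$. Let $S=0$ on $(-\infty,0]$, let $S=1$ on $[1,\infty)$, and let
$$S(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\quad(0<t<1),\qquad S_{a,b}(t)=S\Big(\frac{t-a}{b-a}\Big).$$
Both $S$ and $\sqrt{S'}$ are smooth.

Let $\Sigma$ be a finite set of *labels*. A *code* is a family of unit vectors $c_\alpha\in\mathbb R^d$, $\alpha\in\Sigma$, with $\langle c_\alpha,c_{\alpha'}\rangle\le1/4$ for $\alpha\ne\alpha'$. The closed balls of radius $1/2$ about these vectors are disjoint. For a map $\sigma:\Sigma\to\Sigma$, write $\sigma_j=\sigma^{2^j}$, so that $\sigma_j=\sigma_{j-1}\circ\sigma_{j-1}$. For a constant $\iota>0$ put
$$\mathcal L(v)=\{\beta\in\Sigma:|\langle v,c_\beta\rangle|\ge\iota|v|\}\quad(v\ne0),\qquad\mathcal L(0)=\emptyset.$$

**Theorem 4.1.** *There are constants $L_0$ and $\iota\in(0,1/3)$ as follows. For every code, every $\sigma$ and all integers $k,m\ge1$, there is a problem in*
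$$\mathcal P\big(1+2d+3dm,\ 7k+k^2/m,\ L_0\big)$$
*with controls in $\mathbb R^d$, together with points $x_\alpha\in\Psi'$ and a block $p_w$ of $d$ components of $p$. The sets $\Psi,\Omega$, the points and the choice of block do not depend on $\sigma$. Moreover:*

*(i) $|p_w(x_\alpha)+c_{\sigma_{k-1}(\alpha)}|\le1/8$.*

*(ii) $J(x_\alpha,u)-V(x_\alpha)\ge\frac14|p_w(x_\alpha)+\bar u|^2$, where $\bar u=\int_0^1\sqrt{S'(1-t)}\,u(t)\,dt$.*

*(iii) Each state $x$ has two coordinate blocks $y,w\in\mathbb R^d$, selected independently of $\sigma$, such that $(f,g,q)$ near $x$ is determined by the values $\sigma(\alpha)$ and by the truth values of $\beta=\sigma_j(\alpha)$, for $\alpha\in\mathcal L(y)$, $\beta\in\mathcal L(w)$ and $0\le j<k$.*

The proof occupies the rest of this section.

### 4.1. A convex Bellman step that doubles the number of iterations

Let $R_0\ge2$ be large and let $\theta\in(0,1/5]$ be small. Define the cutoffs
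$$\varphi_l(w)=1-S_{lR_0,(l+1)R_0}(|w|),\qquad \chi_l=1-S_{l/10,(l+1)/10},$$
$$\psi_1=1-S_{1/5,2/5},\qquad\psi_2=S_{2/5,3/5},\qquad\psi_3=S_{3/5,4/5},$$
and the functions
$$\pi(w)=\varphi_1(w)w,\qquad h(a)=a\big(1-S_{\theta/2,\theta}(|a|)\big),\qquad \kappa(s)=\big(1-sS_{1/20,1/10}(s)\big)\chi_2(s).$$
For $s\ge0$ we have $0\le\kappa(s)\le1$. The number $1-\kappa(s)$ is at most $1/10$ for $s\le1/10$, equals $s$ on $[1/10,1/5]$, and is at least $1/5$ for $s\ge1/5$. Hence
$$\chi_1(1-\kappa(s))=\chi_1(s).\tag{4.1}$$

The discrete state is $z=(y,r)\in\mathbb R^d\times\mathbb R^d$. With $j$ steps remaining, the value function will be
$$U_j(y,r)=-\sum_{\alpha\in\Sigma}\chi_1(|y-c_\alpha|)\,h\big(\langle\pi(r),c_{\sigma_j(\alpha)}\rangle\big).$$
Thus $\nabla_rU_j(c_\alpha,0)=-c_{\sigma_j(\alpha)}$. For $0\le t\le1$ and $\alpha'\ne\alpha$ we have $|tc_\alpha-c_{\alpha'}|\ge3/4$, so
$$U_j(tc_\alpha,r)=-\chi_1(1-t)\,h\big(\langle\pi(r),c_{\sigma_j(\alpha)}\rangle\big).\tag{4.2}$$

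We now define a transition $F_j=(F_j^y,F_j^r)$ and a cost $\ell_j$, as functions of $z$ and a control $w\in\mathbb R^d$. Both are zero unless $|y-c_\alpha|\le1/2$ for some $\alpha$. In that case write
$$s=|y-c_\alpha|,\qquad\beta=\sigma_{j-1}(\alpha),\qquad a=\langle\pi(w),c_\beta\rangle,\qquad\lambda=\chi_1\big(1-\varphi_2(r)\chi_3(s)\big),$$
and set
$$\begin{aligned}
F_j^y&=\varphi_2(r)\varphi_2(w)\big[\chi_3(s)\psi_1(a)c_\alpha+\kappa(s)\psi_3(a)c_\beta\big],\\
F_j^r&=\varphi_3(r)\varphi_3(w)\chi_4(s)\big[(1-\psi_2(a))w+\psi_2(a)r\big],\\
\ell_j&=\tfrac12\lambda^2\varphi_2(w)-\lambda\big(a-h(a)\big).
\end{aligned}\tag{4.3}$$

The mechanism is as follows. At $y=c_\alpha$, a small control leads to the state $(c_\alpha,w)$, so $U_{j-1}$ pulls $w$ toward $c_\beta$. Once $w$ is correlated with $c_\beta$, the cost $\ell_j$ takes over this pull. The next state then changes to $(c_\beta,r)$, where $U_{j-1}$ supplies $\sigma_{j-1}(\beta)=\sigma_j(\alpha)$.

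**Proposition 4.1.** *For suitable constants $R_0$ and $\theta$, the following hold with $\Phi_j=\ell_j+U_{j-1}\circ F_j$.*

*(a) The maps $U_j,F_j,\ell_j$ are smooth and their seminorms $[\cdot]_{\nu+1}$ are at most $C$. The maps $F_j,\ell_j$ vanish for $|(z,w)|\ge6R_0$.*

*(b) $\|D_w^2\Phi_j\|\le1/4$.*

*(c) $U_j(z)=\min_w\{\frac12|w|^2+\Phi_j(z,w)\}$. At $z=(c_\alpha,0)$ the minimizer is $c_{\sigma_{j-1}(\alpha)}$.*

*Proof.* Part (a) follows from the formulas, since the terms for different $\alpha$ have disjoint supports. If $y$ lies in none of the balls, then $\Phi_j=U_j=0$ and there is nothing more to prove.

Otherwise put $a'=\langle\pi(r),c_{\sigma_j(\alpha)}\rangle$. We compute $U_{j-1}\circ F_j$ from (4.2).

- Let $a\le2/5$. Then $F_j^y=tc_\alpha$ with $t=\varphi_2(r)\varphi_2(w)\chi_3(s)\psi_1(a)$, and $F_j^r=w$ if $t>0$. The value is $-\chi_1(1-t)h(a)$. It equals $-\lambda h(a)$, because $h(a)\ne0$ forces $\varphi_2(w)=\psi_1(a)=1$.
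- Let $2/5\le a\le3/5$. Then $F_j^y=0$, and the value is $0$.
- Let $a\ge3/5$. Then $\varphi_2(w)=1$ and $F_j^y=tc_\beta$ with $t=\varphi_2(r)\kappa(s)\psi_3(a)$. Also $F_j^r=r$ if $t>0$. The value is $-\chi_1(1-t)h(a')$, and $h(a')\ne0$ forces $\varphi_2(r)=1$.

Adding $\ell_j$, we obtain in all three cases
$$\Phi_j=\tfrac12\lambda^2\varphi_2(w)-\lambda a-\chi_1\big(1-\kappa(s)\psi_3(a)\big)h(a').\tag{4.4}$$
The terms $h(a)$ have cancelled. We have $\|D\pi\|\le C$, $\|D^2\pi\|+\|D^2\varphi_2\|\le C/R_0$ and $|h|\le\theta$. Therefore $\|D_w^2\Phi_j\|\le C(R_0^{-1}+\theta)$, with $C$ independent of $R_0$ and $\theta$. We fix rational $R_0,\theta$ for which (b) holds.

Consider $w=\lambda c_\beta$, where $a=\lambda$. If $\kappa(s)h(a')=0$, the last term of (4.4) vanishes for all $w$. Otherwise $\chi_3(s)=\varphi_2(r)=1$, so $\lambda=1$, and $\psi_3(a)=1$ near this $w$. In both cases $w$ is a critical point of $\frac12|w|^2+\Phi_j$. By (b) it is the minimizer. By (4.1), the minimum is
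$$\tfrac12\lambda^2+\tfrac12\lambda^2-\lambda^2-\chi_1(1-\kappa(s))h(a')=U_j(z).\qquad\square$$

### 4.2. Registers with arbitrary initial contents

A flow is invertible, so it cannot replace $z$ by $F_j(z,w)$. It can add $F_j$ to a second register $\zeta$, and it can add the control to a register $w$. These registers need not start at zero, and $(C_3)$ concerns all their initial values. We therefore shrink each register before it is reused, and switch the control off when the registers are not nearly empty.

We need the Moreau envelope with a variable parameter. For smooth $\Theta(Y,w)$ and smooth $\mu(Y)\in[0,1]$, put
$$\mathcal M_\mu\Theta(Y,w)=\min_v\big\{\tfrac12|v|^2+\Theta(Y,w+\sqrt{\mu(Y)}\,v)\big\}.$$

**Lemma 4.1.** *Suppose that $[\Theta]_\nu,[\mu]_\nu\le N$ and $\mu\|D_w^2\Theta\|\le1/2$.*

*(a) The function $\mathcal M_\mu\Theta$ is smooth and $[\mathcal M_\mu\Theta]_\nu\le C(N)$. If $\mathsf p$ is the unique solution of $\mathsf p=\nabla_w\Theta(Y,w-\mu\mathsf p)$, then*
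$$\nabla_w\mathcal M_\mu\Theta=\mathsf p,\qquad\nabla_Y\mathcal M_\mu\Theta=(\nabla_Y\Theta)(Y,w-\mu\mathsf p)-\tfrac12|\mathsf p|^2\nabla\mu.\tag{4.5}$$

*(b) Let $\mu=1$, and let $\Phi$ satisfy the same hypotheses with $[\Phi]_{\nu+1}\le N$. Then $|\mathsf p_\Theta-\mathsf p_\Phi|\le2[\Theta-\Phi]_1$ and $[\mathcal M_1\Theta-\mathcal M_1\Phi]_\nu\le C(N)[\Theta-\Phi]_\nu$.*

*Proof.* The equation for $\mathsf p$ is a fixed-point equation with contraction factor $1/2$. Its solution is smooth and satisfies $|\mathsf p|\le N$. The minimized function is strictly convex in $v$, with minimizer $-\sqrt\mu\,\mathsf p$. Hence $\mathcal M_\mu\Theta=\frac\mu2|\mathsf p|^2+\Theta(Y,w-\mu\mathsf p)$, and differentiation gives (4.5).

Differentiate (4.5) and the fixed-point equation repeatedly. For $1\le i\le\nu$, this expresses $D^i\mathcal M_\mu\Theta$ as a fixed finite sum of products and compositions of
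$$\mathsf p,\qquad(I+\mu D_w^2\Theta)^{-1},\qquad D^l\mu\ \ (0\le l\le i),\qquad D^l\Theta\ \ (1\le l\le i),$$
evaluated at $(Y,w-\mu\mathsf p)$. The inverse has norm at most $2$, which proves (a). In (b), the first bound follows from the contraction property. Consequently each listed factor changes by at most $C(N)[\Theta-\Phi]_\nu$ when $\Theta$ is replaced by $\Phi$. $\square$

The enlarged state is $(z,\xi)$, where
$$\xi=(\zeta,w,\eta)\in\mathbb R^{2d}\times\mathbb R^d\times\mathbb R^{3d(m-1)}.$$
For parameters $\rho,K,\epsilon$, set
$$\gamma=1-S_{2,3}(|\eta|),\qquad\Gamma=\big(1-S_{\rho,2\rho}(|\zeta|)\big)\big(1-S_{1,2}(|\eta|)\big).$$
Define $V_0(z,\xi)=U_0(z)$ and, for $1\le j\le k$,
$$\begin{aligned}
\Theta_j(z,\xi)&=\gamma\,\ell_j(z,w)+V_{j-1}\big(\zeta+\gamma F_j(z,w),\ K^{-1}(\eta,\epsilon z,\epsilon w)\big),\\
V_j&=\mathcal M_{\Gamma^2}\Theta_j.
\end{aligned}\tag{4.6}$$
Thus $\xi$ is a queue, and the used registers $(z,w)$ go to its end.

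**Proposition 4.2.** *There are constants $\rho>0$, $K\ge8$ and $C$ such that the following holds for all $0<\epsilon\le K^{-k}$. The functions in (4.6) are smooth and satisfy*
$$[V_j]_\nu,\ [\Theta_j]_\nu\le C,\qquad\Gamma^2\|D_w^2\Theta_j\|\le\tfrac12.$$
*At $z=(c_\alpha,0)$, $\xi=0$, we have $|\nabla_wV_k+c_{\sigma_{k-1}(\alpha)}|\le1/8$.*

The proof is in Appendix A.

### 4.3. The control system

*Step 1. Coordinates.* The state is $x=(\tau,X)$, where $\tau\in\mathbb R$ and $X=(z,X_1,\dots,X_m)$, with $X_l\in\mathbb R^{3d}$ and $X_1=(\zeta,w)$. The clock $\tau$ obeys
$$\dot\tau=-\vartheta(\tau),\qquad\vartheta(\tau)=\tau+(1-\tau)S(\tau).$$
In particular $\dot\tau=-1$ for $\tau\ge1$. Put
$$\omega=K^{-\lceil k/m\rceil},\qquad\epsilon=\omega^m,\qquad t_*=1+\lceil k/m\rceil,\qquad\tau_j=3+j(t_*+2).$$
Then $\epsilon\le K^{-k}$ and $\tau_k\le7k+k^2/m$. Define a linear map of norm one and a coordinate permutation by
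$$\mathcal WX=(z,X_1,\omega X_2,\dots,\omega^{m-1}X_m),\qquad\Pi X=(\zeta,X_2,\dots,X_m,(z,w)).$$
For $\tau_{j-1}\le\tau\le\tau_j$, the register names refer to $X^{(j)}=\Pi^{k-j}X$, and we identify $(z,\zeta,w,\eta)$ with $\mathcal WX^{(j)}$.

*Step 2. One level.* On this interval we define the motion of $X$ and a function $\widetilde V$. Write $\tau'=\tau-\tau_{j-1}$. There are three phases, listed in the order in which a trajectory meets them. Registers that are not mentioned stay at rest.

1. *Control*, for $t=\tau'-t_*-1\in[0,1]$. Let $\dot w=\sqrt{S'(t)}\,\Gamma u$ and $\widetilde V=\mathcal M_{S(t)\Gamma^2}\Theta_j$.
2. *Writing*, for $t=\tau'-t_*\in[0,1]$. Let $\dot\zeta=S'(t)\gamma F_j(z,w)$. Let $\widetilde V$ be the expression for $\Theta_j$ in (4.6), with $\gamma$ replaced by $S(t)\gamma$.
3. *Shrinking*, for $t=\tau'/t_*\in[0,1]$. Every register $Y$ other than $\zeta$ obeys $\dot Y=-(\log K)S'(t)Y$. Let $\widetilde V=V_{j-1}(\mathcal W\Pi\widehat X)$, where $\widehat X$ is $X^{(j)}$ with these registers multiplied by $K^{-t_*S(t)}$.

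Since $K^{-t_*}=\omega/K$, at $\tau'=t_*$ we have $\mathcal W\Pi\widehat X=(\zeta,K^{-1}(\eta,\epsilon z,\epsilon w))$. So the definitions agree at the junctions, and $\widetilde V=V_j(\mathcal WX^{(j)})$ at $\tau=\tau_j$.

*Step 3. The ends.* Let $\phi(X)=1-e^{-|X|^2/2}$.

- For $\tau\ge\tau_k$, let $\dot X=0$ and $\widetilde V=V_k(\mathcal WX)$.
- For $2\le\tau\le3$, let $\dot X=0$ and $\widetilde V=S(\tau-2)U_0(z)$, with $z$ taken from $X^{(0)}$.
- For $\tau\le2$, let $\dot X=-(1-S(\tau-1))X$ and $\widetilde V=(1-S(\tau-1))\phi(X)$.

This defines $f$ and $g$. At each junction, the coefficients in the equation for $X$ and the derivative $\partial_\tau\widetilde V$ vanish to infinite order. Hence $f,g,\widetilde V$ are smooth.

*Step 4. The cost.* Put $\widetilde q=-\nabla\widetilde V^Tf+\frac12|g^T\nabla\widetilde V|^2$. It vanishes in the control phases by (4.5). It also vanishes in the shrinking phases and for $\tau\ge\tau_k$, where $\widetilde V$ is constant along the motion. In the other regions, differentiation gives
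$$\widetilde q=\begin{cases}S'(t)\,\gamma\,\ell_j(z,w)&\text{in a writing phase},\\ S'(\tau-2)\,U_0(z)&\text{for }2\le\tau\le3,\\ -S'(\tau-1)\phi(X)+(1-S(\tau-1))^2|X|^2e^{-|X|^2/2}&\text{for }\tau\le2.\end{cases}\tag{4.7}$$
In particular $|\widetilde q|\le C$. For a large constant $M_0$, define
$$V=M_0\big(\sqrt{1+\tau^2}-1\big)+\widetilde V,\qquad q=\frac{M_0\,\tau\,\vartheta(\tau)}{\sqrt{1+\tau^2}}+\widetilde q.$$
Then $q>0$ away from the origin, and $H(x,\nabla V)=0$ everywhere.

*Proof of Theorem 4.1.* At the origin we have $A=-I$, $R(0)=0$ and $Q=\operatorname{diag}(2M_0,2I)$. Thus $(C_1)$ and $(C_2)$ hold, with $P=Q/2$ and $B=-I$.

For every locally square-integrable control, the trajectory exists for all time and tends to $0$. Completing the square gives
$$J(x_0,u)=V(x_0)+\tfrac12\int_0^\infty|u+g^T\nabla V|^2dt,$$
so $V$ is the value function. The graph of $\nabla V$ is a closed submanifold to which the vector field (2.1) is tangent, and all its orbits tend to the origin. Near the origin it is the local stable manifold. Any orbit that tends to the origin therefore meets the graph, and hence lies in it. This proves $(C_3)$.

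Take $\Psi=[-1,\tau_k+1]\times\{|X|\le2\}$. Along an optimal trajectory, each control or writing phase moves $X$ by at most $C$, and $|X|$ does not increase at other times. Write $X^{(j)}=(z,X')$ at the start of a level. At the start of the next level,
$$|z_{\rm new}|\le|X'|+C,\qquad|X'_{\rm new}|\le\tfrac18(|z|+|X'|+C).$$
So the new value of $|z|+2|X'|$ is at most $\frac58$ of the old one, plus $C$. Hence $|X(t)|\le C_*$ on all optimal trajectories from $\Psi$, for a constant $C_*$. For $t\ge\tau_k$ the clock is at most $1$, and $|x(t)|\le Ce^{-(t-\tau_k)}$. Thus $(C_5)$ holds with
$$\Omega=(-3,\tau_k+3)\times\{|X|<C_*+2\}.$$
On this set, $(C_4)$ follows from Propositions 4.1 and 4.2, Lemma 4.1(a), formula (4.7) and the chain rule. Here we use that the derivatives of $K^{-t_*S(\tau'/t_*)}$ are bounded independently of $t_*\ge1$.

Let $x_\alpha$ have $\tau=\tau_k$, $z=(c_\alpha,0)$ and all other registers zero. Then (i) is the last assertion of Proposition 4.2.

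Starting from $x_\alpha$, a control $u$ produces $w(1)=\bar u$, and $\int_0^1|u|^2dt\ge|\bar u|^2$. By dynamic programming, $J-V$ is at least the excess of $\frac12|w|^2+\Theta_k(z,0,w,0)$ at $w=\bar u$ over its minimum. This function has Hessian at least $\frac12I$ and minimizer $-p_w(x_\alpha)$. This gives (ii).

For (iii), set $\iota=\theta/(4R_0)$. By Step 2 and (4.7), the data depend on $\sigma$ only through $F_j,\ell_j,U_0$, evaluated at the current registers. These functions vanish nearby unless $|y-c_\alpha|\le1/2$ for some $\alpha$, and then $\alpha\in\mathcal L(y)$. The function $U_0$ uses only $\sigma(\alpha)$. The formulas (4.3) use only $\beta=\sigma_{j-1}(\alpha)$. If $\beta\in\mathcal L(w)$, the truth values identify it. If not, then $|a|<\theta/2$ in a neighborhood. There $a-h(a)=\psi_2(a)=\psi_3(a)=0$ and $\psi_1(a)=1$, so (4.3) does not involve $\beta$. $\square$

## 5. Application to networks with access to the model

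*Proof of Theorem 3.1.*

1\. *The problems.* Let $k$ be large and put $N=2^{k-1}$. Take
$$\Sigma=\{0,1\}^k\times\{0,\dots,N\}\times\{0,1\}^{5k}.$$
By Hoeffding's inequality for random sign vectors, there is a code with $d\le Ck$ and $|\langle c_\alpha,c_{\alpha'}\rangle|\le\iota^2/2$ for $\alpha\ne\alpha'$. Suppose that $\mathcal L(v)$ has $l$ elements. Summing their codewords with suitable signs gives $(l\iota)^2\le l+l^2\iota^2/2$. Hence $l\le2/\iota^2$.

For $v\in\{0,1\}^k$, let $s_{v,0}=0$, and let $s_{v,1},\dots,s_{v,N}$ be uniform strings of length $5k$, all independent. The labels $\alpha_{v,i}=(v,i,s_{v,i})$ form *line $v$*. Let $\sigma$ send $\alpha_{v,i}$ to $\alpha_{v,i+1}$ for $i<N$ and fix all other labels. Apply Theorem 4.1.

By (i) and (ii), a successful output of either kind at $x_{\alpha_{v,0}}$ yields a vector within $3/8$ of the codeword of $\alpha_{v,N}$. We say that an output *names* the label, if any, whose codeword is within $1/2$ of this vector. An evaluation *names* the labels in $\mathcal L(y)\cup\mathcal L(w)$. By (iii), its answer is determined by which of these labels lie on lines, together with the successors of those that do.

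2\. *Fixed weights.* Suppose that $E<N$, and fix the weights and the random choices of the scheme. Run it simultaneously at all $2^k$ points $x_{\alpha_{v,0}}$, and count the outputs as round $E+1\le N$. In total at most $G=C2^{3k}$ labels are named.

We expose the random strings as follows. Before round $t$, reveal all $s_{v,i}$ with $i<t$. Then examine the labels named in that round one at a time. Call a label a *hit* if it equals some $\alpha_{v,i}$ whose string is still unrevealed. After a hit, reveal the whole of line $v$.

The answers in round $t$ are determined by the information exposed before round $t+1$. Indeed, a named label on a line either has index below $t$ or lies on a line that has been revealed completely. Hence each named label is a function of the earlier exposure history. Given that history, an unrevealed string is uniform among the values not yet excluded. Each label is therefore a hit with conditional probability at most $1/(2^{5k}-G)$.

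Success on line $v$ requires a hit on that line. For large $k$, the probability of at least $N$ successes is thus at most
$$\binom GN(2^{5k}-G)^{-N}\le2^{-kN}.$$

3\. *Arbitrary weights.* There are at most $2^N$ weight strings. So the probability, over $\sigma$ and the random choices, that some weight string gives at least $N$ successes is at most $2^{N-kN}<1/3$.

On the other hand, for each $\sigma$, the weights promised by the definition give at most $2N/3$ failures in expectation among the $2N$ points. By Markov's inequality, they give at least $N$ successes with probability at least $1/3$. This contradiction shows that $E\ge2^{k-1}$.

4\. *Parameters.* The dimension is at most $C'km$ for a constant $C'$. Choose
$$k=\big\lfloor c'\min\{n,T,(nT)^{1/3}\}\big\rfloor,\qquad m=\lfloor n/(C'k)\rfloor.$$
For a small constant $c'$, we have $m\ge1$ and $7k+k^2/m\le7k+2C'k^3/n\le T$. All the problems above then belong to $\mathcal P(n,T,L)$, and the theorem follows. $\square$

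## 6. Application to explicitly given systems

An instance of *Sink-of-Verifiable-Line* (SVL) consists of a string $s_0$, an integer $N$ in binary, and two circuits $\mathsf{Succ}$ and $\mathsf{Ver}$. It is promised that, for $0\le i\le N$, we have $\mathsf{Ver}(s,i)=1$ exactly when $s=\mathsf{Succ}^i(s_0)$. The task is to find $\mathsf{Succ}^N(s_0)$. We use three published results.

- **(F1)** If indistinguishability obfuscation for circuits and one-way permutations exist, then SVL has no probabilistic polynomial-time algorithm ([9], improving [3]).
- **(F2)** Solving a simple stochastic game reduces in polynomial time to SVL. This follows from the promise-preserving reductions of [8], which produce a single line with recognizable vertices and a potential that increases by one at each step.
- **(F3)** Given $M$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, one can list all polynomials of degree at most $b$ whose graphs contain more than $\sqrt{bM}$ of them, in time polynomial in $M$, $b$ and $|\mathbb F|$ [10].

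*Proof of Theorem 3.2.*

1\. *The family.* A description consists of integers $b,k$ in unary, a circuit for a map $\sigma$ on $\Sigma=\{0,1\}^b$, and a circuit that correctly tests $\beta=\sigma_j(\alpha)$ for $0\le j<k$.

Let $\mathfrak q$ be the least prime above $64b\iota^{-6}$. Read $\alpha$ as the coefficient list of a polynomial of degree less than $b$ over $\mathbb F_{\mathfrak q}$. Let $c_\alpha\in\mathbb R^{\mathfrak q^2}$ be the indicator vector of its graph, divided by $\sqrt{\mathfrak q}$. Distinct codewords have inner product at most $b/\mathfrak q\le1/4$. We apply Theorem 4.1 with $m=k$, so that $n=O(kb^2)$ and $T=8k$.

2\. *The family is explicit.* We first compute $\mathcal L(v)$ for rational $v\ne0$. Call a coordinate *heavy* if its absolute value is at least $\iota|v|/(2\sqrt{\mathfrak q})$. There are $M\le4\mathfrak q/\iota^2$ heavy coordinates. The other coordinates contribute at most $\iota|v|/2$ to $|\langle v,c_\beta\rangle|$. By the Cauchy-Schwarz inequality, the graph of any $\beta\in\mathcal L(v)$ therefore contains at least $\iota^2\mathfrak q/4>\sqrt{bM}$ heavy coordinates. So (F3) finds $\mathcal L(v)$ in polynomial time.

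The two circuits now supply the information in Theorem 4.1(iii). Given this information, (4.3), (4.7) and the dynamics of Section 4.3 express $f,g,q$ locally by formulas of polynomial length in $S$, $\sqrt{S'}$, exponentials and square roots. These formulas and their derivatives up to order $\nu$ can be evaluated to $l$ bits in polynomial time.

3\. *Proof of (a).* Given an SVL instance, use labels $(i,s)$. Call a label *valid* if $i\le N$ and $\mathsf{Ver}(s,i)=1$. Let $\sigma$ send a valid $(i,s)$ with $i<N$ to $(i+1,\mathsf{Succ}(s))$ and fix all other labels.

The relation $\beta=\sigma_j(\alpha)$ is easy to test. If $\alpha$ is invalid, it means $\beta=\alpha$. If $\alpha$ is valid with index $i$, it means that $\beta$ is valid with index $\min\{N,i+2^j\}$.

Take the least $k$ with $2^{k-1}\ge N$, and put $\alpha=(0,s_0)$. Choose a rational $x_0$ within $1/(32L_0)$ of $x_\alpha$. By Theorem 4.1(i) and $(C_4)$, an approximation of $p(x_0)$ within $1/4$ gives a vector within $13/32$ of the codeword of $(N,\mathsf{Succ}^N(s_0))$. Step 2 recovers this label. A polynomial-time algorithm would thus contradict (F1).

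4\. *Proof of (b).* Fix an input length, and regard every string $v$ of that length as a game, with malformed strings denoting a fixed game. By (F2), $v$ determines an SVL instance in polynomial time. Use labels $(v,i,s)$, padded to a common length, and let $\sigma$ act as in Step 3 without changing $v$. This gives a single description of polynomial length that serves all games of the given length.

A network of polynomial size for this problem can be evaluated with error $1/32$ by a Boolean circuit of polynomial size. Evaluating it at the point belonging to $v$ gives a vector within $7/16$ of the required codeword. Decoding this vector solves the game $v$. $\square$

## 7. Conclusion

We have shown that a globally smooth stable manifold, with uniform derivative bounds on the working domain, can still be exponentially expensive to approximate. Hence no bound polynomial in both the dimension and the transient time can be added to [5, Theorem 3.2] without further assumptions. For $n\ge T^2$ and fixed $L\ge L_0$, the least size at accuracy $1/4$ is $e^{\Theta(T)}$. Under the stated cryptographic assumptions, the problem remains intractable when the model is completely known.

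These are worst-case results, and they make no claim about the pendulum or Allen-Cahn examples of [5]. They concern optimality rather than stabilization, since our systems are stable without control. We do not know whether the term $(nT)^{1/3}$ can be removed from Theorem 3.1.

## Appendix A. Proof of Proposition 4.2

Write $[\cdot]=[\cdot]_\nu$. We choose constants in the order $C_0,\rho,M_1,M_2,M_3,K$, with $C_0,M_3\ge1$ and
$$\rho=\frac1{16C_0},\qquad K\ge\max\Big\{8,\ M_2,\ \frac{M_3(3+6R_0)}{\rho}\Big\}.\tag{A.1}$$
Put $\delta_j=M_3^j\epsilon$. Since $\epsilon\le K^{-k}$, we have $\epsilon\le\delta_j\le\rho$ for $0\le j\le k$. We prove by induction that $V_j$ is smooth and
$$[V_j(\cdot,\xi)]\le M_1\ \text{ for all }\xi,\qquad[V_j]\le M_2,\tag{A.2}$$
$$[V_j(\cdot,\xi)-U_j]\le M_3|\xi|+\delta_j\quad\text{for }|\xi|\le\rho.\tag{A.3}$$
For $j=0$ this holds once $M_1$ and $M_2$ exceed the bound of Proposition 4.1(a). Assume it for $j-1$.

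1\. Fix $\zeta,\eta$, and let $[\cdot]'$ denote the seminorm in the variables $(z,w)$. Put
$$\Phi_j^{\zeta,\eta}=\gamma\ell_j+U_{j-1}(\zeta+\gamma F_j),\qquad\Delta=V_{j-1}-U_{j-1},\qquad\xi'=K^{-1}(\eta,\epsilon z,\epsilon w).$$
Then $\Theta_j-\Phi_j^{\zeta,\eta}=\Delta(\zeta+\gamma F_j,\xi')$. Expand its derivatives in $(z,w)$ by the chain rule.

A term that differentiates $\Delta$ in its second argument is at most $CM_2\epsilon/K\le C\delta_{j-1}$. Every other term contains a derivative of $\gamma F_j$, so it vanishes unless $|\eta|\le3$ and $|(z,w)|\le6R_0$. In that case $|\xi'|\le(|\eta|+6R_0\epsilon)/K\le\rho$, and (A.3) applies. Since $6R_0M_3/K\le1$, we obtain
$$[\Theta_j-\Phi_j^{\zeta,\eta}]'\le C_0\Big(\frac{M_3}{K}\min\{|\eta|,3\}+\delta_{j-1}\Big).$$
By Proposition 4.1(a), we may also arrange that $[\Phi_j^{\zeta,\eta}]'\le C_0$, and that $[\Phi_j^{\zeta,\eta}-\Phi_j]'\le C_0|\zeta|$ when $|\eta|\le2$. The constant $C_0$ depends only on $\nu$ and the bounds of that proposition. It follows that
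$$[\Theta_j]'\le3C_0,\qquad[\Theta_j-\Phi_j]'\le C_0\Big(|\zeta|+\frac{M_3}{K}|\eta|+\delta_{j-1}\Big)\quad\text{for }|\eta|\le2,\tag{A.4}$$
where the first bound holds for all $\zeta,\eta$.

2\. Where $\Gamma\ne0$, the second bound in (A.4) is at most $4C_0\rho=1/4$. Proposition 4.1(b) then gives $\Gamma^2\|D_w^2\Theta_j\|\le1/2$. Apply Lemma 4.1(a) with $\zeta,\eta$ fixed. This gives the first bound in (A.2), with $M_1$ depending only on $C_0$.

3\. By the induction hypothesis, the function $(z',\xi)\mapsto V_{j-1}(z',\xi/K)$ has seminorm at most
$$M_1+2^\nu M_2/K\le M_1+2^\nu.$$
Hence $[\Theta_j]\le C(M_1)$ in all the variables. Apply Lemma 4.1(a) with $Y=(z,\zeta,\eta)$ and $\mu=\Gamma^2$. It shows that $V_j$ is smooth and gives the second bound in (A.2), with $M_2$ depending only on $M_1$ and $\rho$.

4\. Let $|\xi|\le\rho$, so that $\Gamma=1$. Proposition 4.1(c) says that $U_j=\mathcal M_1\Phi_j(\cdot,0)$. Lemma 4.1(a), applied with order $\nu+1$, therefore gives
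$$[\mathcal M_1\Phi_j(\cdot,w)-U_j]\le C|w|.$$
Together with Lemma 4.1(b) and (A.4), this yields
$$[V_j(\cdot,\xi)-U_j]\le C_1\Big(|\xi|+\frac{M_3}{K}|\xi|+\delta_{j-1}\Big).$$
Here $C_1\ge1$ does not depend on $M_3$ or $K$. Choosing $M_3=2C_1$ and then $K$ as in (A.1) proves (A.3).

5\. At $\zeta=0$, $\eta=0$, (A.4) gives $[\Theta_k-\Phi_k]'\le C_0\rho=1/16$. The last assertion of the proposition now follows from Lemma 4.1(b) and Proposition 4.1(c). $\square$

## Appendix B. Proof of Proposition 3.1

Here constants depend only on $L$. By $(C_4)$ and $(C_5)$, optimal trajectories from $\Psi$ have bounded speed and stay in $\Omega_T=\Omega\cap\{|x|\le CT\}$.

1\. Let $\mathcal G$ be the vector field (2.1). It is bounded, together with two derivatives, on $\Omega\times\{|p|\le L+1\}$. For $s\in[0,1]$, let $Z_s=(x_s,p(x_s))$ be the optimal orbit from $sx_0$. Let $B_s(t)$ be the Jacobian of $f-Rp$ at $x_s(t)$. Then
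$$\int_0^\infty\|B_s(t)-B\|\,dt\le C\int_0^\infty\min\{1,|x_s(t)|\}\,dt\le CT.$$
By Gronwall's inequality, the transition matrix of $B_s$ from time $t'$ to time $t\ge t'$ has norm at most $e^{CT}e^{-(t-t')/L}$.

Consider the equation $\dot Y=D\mathcal G(Z_s)Y+\phi$ for bounded $Y=(Y_1,Y_2)$ with $Y_1(0)=0$. Put $Y_3=Y_2-Dp(x_s)Y_1$. Invariance of the graph gives
$$\dot Y_3=-B_s^TY_3+\phi_2-Dp(x_s)\phi_1,\qquad\dot Y_1=B_sY_1-RY_3+\phi_1.$$
Integrate the first equation from infinity and the second from zero. This gives a unique solution, with $\|Y\|_\infty\le\Lambda\|\phi\|_\infty$ for $\Lambda=e^{CT}$. After increasing $C$, we also have $\|Z_s-Z_{s'}\|_\infty\le\Lambda|s-s'|$.

2\. Let $\varepsilon=\min\{\delta,1/(C\Lambda)\}$ with $C$ large. Suppose that we have a step function $\widehat Z$ with finitely many pieces and $\|\widehat Z-Z_s\|_\infty\le\varepsilon$. One evaluation for each piece determines the linear equation
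$$\dot Z=\mathcal G(\widehat Z)+D\mathcal G(\widehat Z)(Z-\widehat Z).$$
By Step 1 and a Neumann series, it has a unique bounded solution whose first component starts at $sx_0$. This solution satisfies $\|Z-Z_s\|_\infty\le C\Lambda\varepsilon^2\le\varepsilon/4$.

Sample $Z$ with spacing $\varepsilon/C$ up to time $T+C\log(1/\varepsilon)$, and use the value zero afterwards. The new step function is within $\varepsilon/2$ of $Z_s$. It is therefore within $\varepsilon$ of $Z_{s'}$ whenever $|s'-s|\le\varepsilon/(2\Lambda)$. Starting from $Z_0=0$, we reach $s=1$ after at most
$$C\Lambda\varepsilon^{-2}\big(T+\log(1/\varepsilon)\big)\le e^{CT}\delta^{-3}$$
evaluations.

3\. For the second bound, let $\varepsilon=(\delta/(CT))^3$ with $C$ large. Evaluate on an $\varepsilon$-net of $\Omega_T$, which needs at most $(CT/\delta)^{4n}$ points. Choose any problem in the class with the same sets and the same answers, and call its value function $V^\sharp$. The data of the two problems differ by at most $C\varepsilon$ on $\Omega_T$.

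Along an optimal trajectory of the true problem, the HJB equation for $V^\sharp$ gives
$$\frac{d}{dt}V^\sharp(x)\ge-q-\tfrac12|u|^2-C\varepsilon.$$
Integrate up to $T'=T+C\log(1/\varepsilon)$, and then exchange the two problems. We obtain $|V-V^\sharp|\le C\varepsilon T'$ on $\Psi$. For $x_0\in\Psi'$, Taylor's formula and the Hessian bounds now give $|\nabla V^\sharp(x_0)-p(x_0)|\le C\sqrt{\varepsilon T'}\le\delta$. $\square$
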